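\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\EL}{\mathcal{EL}}
\newcommand{\ELU}{\mathcal{ELU}}
\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hT}{\widehat{\mathcal{T}}_0}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\Size}{\mathrm{SIZE}}
\newcommand{\Div}{\mathrm{DIV}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}
\title{The Power of Contrast: Explaining Concept Foils in $\EL$ Realizes Every Complexity in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
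\titlerunning{The Power of Contrast}
\institute{}
\maketitle

\begin{abstract}
A contrastive explanation answers ``why $P$ rather than $Q$'' by displaying the difference between a justification for the fact $P$ and an abductive justification for the foil $Q$.
We determine how hard this comparison can be for a fixed ontology, in the framework of Mahmood et al.\ with flat ABoxes and hypotheses (no assertions of complex concepts).
For every non-trivial language in $\NP$, we construct an $\EL$ TBox and a concept contrast such that deciding the existence of an explanation within a given size or divergence is polynomial-time equivalent to that language.
With disjunction, the same holds for $\Sigma_2^p$.
Hence, unless $\PT=\NP$, concept contrasts in $\EL$ have no $\PT$/$\NP$ dichotomy and their tractability is undecidable.
It is also undecidable, in fact $\Sigma^0_2$-complete, whether an $\EL$ TBox guarantees explanations of bounded size for a given concept contrast.
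For entity contrasts, we prove $\NP$-completeness with a fixed TBox.
The lower bounds have one source: an ABox that is minimal for two entailments at once can be forced to be a grid.
Whether two entailments share a minimal ABox is undecidable even for two regular path queries.

\keywords{Description logic \and Contrastive explanations \and Justifications \and Data complexity \and Undecidability}
\end{abstract}

\section{Introduction}

Description logics (DLs) give ontologies a precise semantics, and with it a precise notion of the reason for a conclusion.
An entailment is explained by a \emph{justification}, a minimal part of the knowledge base (KB) from which it follows.
A missing entailment is explained by an \emph{abductive hypothesis}, a minimal addition that would produce it.
Following Lipton~\cite{Lipton}, Mahmood, Sharma, Ngonga Ngomo and Tiwari~\cite{MSNT} argue that users often need the two together, because they want to know why a \emph{fact} holds rather than an expected \emph{foil}.
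Their \emph{contrastive explanations} (CEs) select a justification for each side and report what remains after the shared axioms cancel.
The best CEs are those of least \emph{size} or least \emph{divergence}.
A foil for the fact $C(x)$ is either $D(x)$ (a \emph{concept contrast}) or $C(y)$ (an \emph{entity contrast}).

The appeal of this proposal is that a difference can be short even when both justifications are long.
An ontology is written once and then used with many data sets, so two questions arise.
For which ontologies can the best CEs be found efficiently?
And which ontologies guarantee that they are short?
For a single entailment in $\EL$, the corresponding questions have good answers.
Every ontology-mediated query is in $\mathrm{AC}^0$, $\mathrm{NL}$-complete or $\PT$-complete, and one can decide which~\cite{LS}.
Justifications of bounded size exist exactly for the first-order rewritable queries, and this is decidable too~\cite{BLW}.

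We show that no such theory exists for contrast.
The following example indicates why.

\begin{example}\label{ex:intro}
A hiring policy is modeled by the inclusions
\begin{align*}
\exists\cn{advisor}.\cn{Fellow}\sqcap\exists\cn{referee}.\top&\sub\cn{Shortlisted},\\
\cn{Interviewed}\sqcap\exists\cn{advisor}.\top\sqcap\exists\cn{referee}.\cn{Fellow}&\sub\cn{Hired}.
\end{align*}
Alice asks why she was shortlisted rather than hired.
Ideally, the only assertion in the answer is the missing interview.
For this, the two justifications must agree on all other assertions, which is possible precisely if \emph{one and the same} fellow is her advisor and her referee.
No $\EL$ concept expresses this condition. \qed
\end{example}

Thus the comparison of two justifications can test individuals for equality.
With recursive axioms, we perform such a test at every individual of an ABox, which is enough to enforce a grid.
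Our results are as follows. They assume that ABoxes and hypotheses are \emph{flat}, that is, assert only concept and role names. The signature of the data is not restricted.
\begin{itemize}
\item Every non-trivial language in $\NP$ is polynomial-time equivalent to the size problem, and to the divergence problem, of a concept contrast over a fixed $\EL$ TBox. With disjunction, we obtain every non-trivial language in $\Sigma_2^p$ (Theorem~\ref{thm:main}). Unless $\PT=\NP$, there are $\NP$-intermediate cases and tractability is undecidable. In these TBoxes, the fact always has a justification with at most four axioms and the foil has a hypothesis with one, so the difficulty comes from the comparison alone.
\item It is $\Sigma_2^0$-complete whether an $\EL$ TBox guarantees CEs of bounded size for a given concept contrast. If unbounded, the size can grow more slowly than any prescribed computable rate (Theorem~\ref{thm:size}).
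\item It is undecidable whether two entailments have a common minimal ABox, even if all inclusions have the form $\exists r.A\sub B$ (Theorem~\ref{thm:rpq}).
\item For concept contrasts in $\EL$, the verification problems left open in~\cite{MSNT} are $\coNP$-complete (Corollary~\ref{cor:verify}). For entity contrasts, the size and divergence problems are $\NP$-complete (Theorem~\ref{thm:entity}). Both results hold for a fixed TBox. The second corrects a tractability claim in~\cite{MSNT}.
\end{itemize}

Section~\ref{sec:prelim} fixes the definitions and Section~\ref{sec:supports} develops our constructions.
Sections~\ref{sec:complexity} and~\ref{sec:size} apply them to the complexity and to the size of CEs, and Section~\ref{sec:conclusion} concludes.

\subsubsection{Related Works.}
Mahmood et al.~\cite{MSNT} prove $\NP$-completeness for concept contrasts in $\EL$ when the TBox is part of the input. Their hardness is inherited from smallest justifications~\cite{BPS}.
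Koopmann et al.~\cite{KMNT} study the combined complexity of a different, pattern-based notion of entity contrast.
Problems about a single minimal set of assertions can already be hard in data complexity: deciding whether an assertion belongs to one is $\NP$-hard in $\EL$~\cite{CLMV,BFL}.
These are worst-case bounds for a logic. They do not describe which complexities individual ontologies can have.

The classification of individual ontologies goes back to Lutz and Wolter~\cite{LW}, who rule out a dichotomy for query answering in $\mathcal{ALCF}$.
Hernich et al.~\cite{HLPW} do so for further expressive logics.
Our main proof follows a plan known from these papers and from Feder and Vardi~\cite{FV}: run a machine on a grid, give malformed inputs a trivial answer, and apply Ladner's theorem~\cite{Ladner}.
Their tools, such as functional roles and inequality, are absent from $\EL$.
We also meet an obstacle identified in~\cite{HLPW}, namely that the data may prescribe part of the machine's run. We remove it by means of the minimality of hypotheses.

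Closest in spirit is the result of Di Stefano et al.~\cite{DMOS} that reasoning with minimal \emph{models} is undecidable in $\EL$. There, too, minimality closes the cells of a grid.
Our setting keeps the classical semantics and minimizes only sets of axioms.

\section{Preliminaries}\label{sec:prelim}

$\EL$ concepts follow the grammar $C::=\top\mid A\mid C\sqcap C\mid\exists r.C$, with $A$ a concept name and $r$ a role name.
Adding $C\sqcup C$ gives $\ELU$, a fragment of $\ALC$.
A TBox is a finite set of inclusions $C\sub D$.
An ABox is a finite set of flat assertions $A(a)$ and $r(a,b)$.
We identify a KB $\cK=(\cT,\cA)$ with the set $\cT\cup\cA$ of its axioms.
The semantics is standard.
We let distinct individuals denote distinct elements, which does not affect entailment.
Every $\ELU$ KB is consistent, so the conflict sets of~\cite{MSNT} are empty and we omit them.

We use two standard facts.
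First, if all right-hand sides in an $\EL$ TBox are concept names, then the entailed assertions are obtained by applying the inclusions as rules to the individuals of the ABox.
Second, given a set of axioms and a concept $X$, consider the least set of names that contains those of $X$ and, with any name on the right-hand side of an inclusion, all names on its left-hand side.
We say that $X$ \emph{depends} on these names.
Assertions on other names, and inclusions with only other names on the right, are \emph{irrelevant} to the entailment of $X(x)$.
Indeed, in a countermodel all other names can be made \emph{total}, that is, true of all elements or pairs.

\subsubsection*{Contrastive Explanations.}
A \emph{justification} for an assertion $P$ in $\cK$ is a subset-minimal $\cJ\subseteq\cK$ with $\cJ\models P$.
A \emph{hypothesis} for $Q$ is a subset-minimal ABox $\cH$ over the signature of $\cK$ with $\cK\cup\cH\models Q$.
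Every justification for $Q$ in $\cK\cup\cH$ then contains $\cH$.

A \emph{contrastive question} (CQ) is a pair $(P,Q)$ over the signature of $\cK$ such that $\cK\models P$ and $\cK\not\models Q$, where $P=C(x)$ and $Q$ is $D(x)$ or $C(y)$.
For an axiom $\alpha$, let $\alpha^{\to}$ result from renaming $C$ to $D$ (respectively, $x$ to $y$), and let $\alpha^{\gets}$ result from the opposite renaming.
For a set $\cF$ of axioms for the fact and a set $\cG$ of axioms for the foil, put\footnote{Definition~5 of~\cite{MSNT} is printed with ``or'' in place of ``and''. We follow the accompanying text and Example~12 of that paper, where equal axioms and renamed copies both cancel.}
\begin{align*}
\cF\dagger\cG&=\{\alpha\in\cF\mid\alpha\notin\cG\text{ and }\alpha^{\to}\notin\cG\},\\
\cG\dagger\cF&=\{\alpha\in\cG\mid\alpha\notin\cF\text{ and }\alpha^{\gets}\notin\cF\}.
\end{align*}

\begin{definition}[\cite{MSNT}]\label{def:ce}
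Let $(P,Q)$ be a CQ in $\cK$. Let $\cJ_P$ be a justification for $P$ in $\cK$, let $\cH$ be a hypothesis for $Q$, and let $\cJ_Q$ be a justification for $Q$ in $\cK\cup\cH$.
These determine the \emph{CE} $\cE=\langle\cE_{\rm fact},\cE_{\rm foil+},\cH\rangle$, where
\[\cE_{\rm fact}=\cJ_P\dagger(\cJ_Q\cap\cK),\qquad\cE_{\rm foil+}=(\cJ_Q\cap\cK)\dagger\cJ_P.\]
Write $\cE_{\rm foil}=\cE_{\rm foil+}\cup\cH$.
The \emph{size} of $\cE$ is $|\cE_{\rm fact}\cup\cE_{\rm foil}|$, and its \emph{divergence} is $|(\cE_{\rm fact}\dagger\cE_{\rm foil})\cup(\cE_{\rm foil}\dagger\cE_{\rm fact})|$.
CEs are compared under inclusion componentwise.
\end{definition}

Call the axioms in $(\cJ_P\dagger\cJ_Q)\cup(\cJ_Q\dagger\cJ_P)$ \emph{unmatched}. With $\sd$ for symmetric difference, the definition gives
\begin{equation}\label{eq:chain}
\text{number of unmatched axioms}\ \le\ \text{divergence}\ \le\ \text{size}\ \le\ |\cJ_P\sd\cJ_Q|.
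\end{equation}

\begin{definition}
Fix a TBox $\cT$ and concept names $C,D$.
The problem $\Size(\cT,C,D)$ asks, given an ABox $\cA$, an individual $x$ and $n\in\mathbb N$, whether $(C(x),D(x))$ is a CQ in $(\cT,\cA)$ that has a CE of size at most $n$.
The problem $\Div(\cT,C,D)$ asks the same for divergence.
\end{definition}

Our constructions first deal with assertions only. From now on, $x$ is a distinguished individual.

\begin{definition}[Support]
Given a TBox $\cT_0$, an ABox $\cS$ \emph{entails} a concept $X$ if $\cT_0\cup\cS\models X(x)$.
It is a \emph{support} of $X$ if, in addition, no proper subset entails $X$.
A \emph{common support} of $X$ and $Y$ is a support of both.
\end{definition}

\section{Common Supports in Description Logics}\label{sec:supports}

We show that common supports can be forced to be grids, that a TBox can run a machine on these grids, and that CEs detect them.
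Whenever we later combine the groups of inclusions below with further ones, the added inclusions are irrelevant to the concepts already defined.

\subsection{Forcing a Grid}

We use role names $r,u,d$ and concept names $\cn{Pin}$ and $\cn{End}$.
Further concept names are the two \emph{bits} $B_0,B_1$ and the six \emph{letters} $0,1,\#,\triangleright,\triangleleft,\flat$.
Some set of letters is declared \emph{marked}.
A \emph{label} is an unmarked letter, or a concept $\sigma\sqcap B_\beta$ with $\sigma$ a marked letter.

\begin{definition}[Helix]
Let $0\le c<N$. A \emph{helix} of length $N$ and shift $c$ has distinct individuals $a_0=x,a_1,\dots,a_{N-1}$, called \emph{cells}.
It consists of $\cn{End}(a_{N-1})$ and, for every $i$, of the assertions
\[r(a_i,a_{i+1}),\quad u(a_i,a_{i+c}),\quad d(a_i,a_{i-c-1}),\quad\cn{Pin}(a_i)\]
and the one or two assertions that give $a_i$ a label. Indices are modulo $N$.
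For a helix $\cS$, let $\cS^\circ$ be $\cS$ without its bit assertions.
\end{definition}

If $r$ is read as ``right'' and $u$ as ``up'', a helix is a grid with rows of length $c$ in which every row continues into the next.
Let
\[O_0=\cn{Pin},\qquad O_1=\exists u.\exists r.\exists d.\cn{Pin},\qquad O_2=\exists d.\exists r.\exists u.\cn{Pin}.\]
The \emph{helix inclusions} are the following, for all labels $\lambda$, letters $\sigma$ and $j\in\{0,1,2\}$:
\begin{align*}
\lambda\sqcap\exists r.\top\sqcap\exists u.\top\sqcap\exists d.\top\sqcap O_j\sqcap F&\sub\cn{Any}&&\text{for }F\in\{\cn{End},\exists r.\cn{Any}\},\\
\sigma\sqcap O_0\sqcap O_1\sqcap O_2\sqcap F&\sub\cn{All}&&\text{for }F\in\{\cn{End},\exists r.\cn{All}\}.
\end{align*}
At each cell, $\cn{Any}$ needs one of three pins, while $\cn{All}$ needs all three.
An ABox that is minimal for $\cn{Any}$ can therefore satisfy $\cn{All}$ only if the three pins coincide.

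\begin{lemma}\label{lem:helix}
An ABox $\cS$ is a support of $\cn{Any}$ and entails $\cn{All}$ if and only if it is a helix.
In this case, $\cS^\circ$ is the only support of $\cn{All}$ contained in $\cS$.
\end{lemma}

\begin{proof}
Let $\cS$ be a helix. The walks $urd$ and $dru$ lead from each cell back to itself, so $\cS$ entails $\cn{Any}$ and $\cS^\circ$ entails $\cn{All}$.
A derivation of either concept at $x$ applies an inclusion at every cell, since only $a_{N-1}$ carries $\cn{End}$.
For $\cn{Any}$, this uses the label of the cell, its three outgoing edges and, whichever $O_j$ is chosen, its own pin.
Thus all of $\cS$ is needed.
For $\cn{All}$, it uses the letter and the pin of the cell, and the two walks from it.
These walks together cover all edges, so all of $\cS^\circ$ is needed.

Conversely, let $\cS$ be a support of $\cn{Any}$ that entails $\cn{All}$.
Every individual with a letter in $\cS$ satisfies $\lambda\sqcap\exists r.\top\sqcap\exists u.\top\sqcap\exists d.\top$ for some label $\lambda$.
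Otherwise no inclusion for $\cn{Any}$ applies to it, and its letter could be deleted.
Moreover, $\cS$ has no assertion on $\cn{All}$, as this name is irrelevant to $\cn{Any}$.
A shortest derivation of $\cn{All}(x)$ therefore gives an $r$-path of distinct individuals $a_0=x,\dots,a_{N-1}$ with $\cn{End}(a_{N-1})\in\cS$, each of which has a letter and satisfies $O_0$, $O_1$ and $O_2$. Call them cells.

For each cell $a_i$, select $\cn{Pin}(a_i)$, the assertions of one label, and one outgoing edge for each of $r,u,d$, taking $r(a_i,a_{i+1})$ if $i<N-1$.
Select also $\cn{End}(a_{N-1})$.
The selected assertions entail $\cn{Any}$, so they are all of $\cS$.
Hence each cell has exactly one successor for each role, and other individuals have no successors and no pins.

Since $a_i$ satisfies $O_1$, the $urd$-walk from $a_i$ exists, visits only cells, and ends at a pin.
If it ended at a cell other than $a_i$, we could delete $\cn{Pin}(a_i)$ and still derive $\cn{Any}(x)$, using $O_1$ at $a_i$ and $O_0$ elsewhere.
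So the walk is closed, and the same argument applies to $dru$.
Viewing the roles as functions, we have
\[d(r(u(a)))=a=u(r(d(a)))\qquad\text{for every cell }a.\]
Thus $u$ and $d$ are injective, hence permutations of the cells, and $r=d^{-1}u^{-1}=u^{-1}d^{-1}$.
In particular, $r$ is a permutation that commutes with $u$.
It follows that $r(a_{N-1})=a_0$.
If $u(a_0)=a_c$, it also follows that $u(a_i)=a_{i+c}$ and $d(a_i)=a_{i-c-1}$ for all $i$. \qed
\end{proof}

\subsection{Running a Machine}

By a \emph{machine} we mean a deterministic one-tape Turing machine that stays within the squares of its input.
On an input of length $c-1\ge1$, write down the input and then the successive configurations, each preceded by a separator $\$$.
The state is recorded in the scanned square, and a halting configuration is repeated forever.
This gives the \emph{tableau} $\gamma_0\gamma_1\cdots$, with $\gamma_0=\gamma_c=\$$.
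We keep input symbols distinct from those used in configurations, so that the first step can place the head and mark the two end squares.
As usual, there is a function $\delta$, depending only on the machine, such that
\[\gamma_i=\delta(\gamma_{i-c-1},\gamma_{i-c},\gamma_{i-c+1})\qquad\text{for all }i>c.\]

The input symbols of our machines are either the letters $\sigma\in\{0,1,\#\}$ or the pairs $(\sigma,\beta)$ of such a letter and a bit value. In the second case, all letters are marked.
For an input symbol $\iota$, let $[\iota]$ be the concept $\sigma$ or $\sigma\sqcap B_\beta$, respectively.
The \emph{machine inclusions} are as follows, for all input symbols $\iota$, tableau symbols $\gamma,\gamma',\gamma''$ and $\sigma\in\{0,1,\#\}$:
\begin{gather*}
{\triangleright}\sub S_{\$},\qquad{\triangleleft}\sub S_{\$},\qquad[\iota]\sub S_\iota,\\
\flat\sqcap\exists d.(S_\gamma\sqcap\exists r.(S_{\gamma'}\sqcap\exists r.S_{\gamma''}))\sub S_{\delta(\gamma,\gamma',\gamma'')},\\
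S_\gamma\sub\cn{Fin}\ \text{ if $\gamma$ contains the accepting state},\qquad\exists r.\cn{Fin}\sub\cn{Fin},\\
\flat\sqcap\cn{End}\sub\cn{Tail},\qquad\flat\sqcap\exists r.\cn{Tail}\sub\cn{Tail},\\
\sigma\sqcap\exists r.({\triangleleft}\sqcap\exists r.\cn{Tail})\sub\cn{Row},\qquad\sigma\sqcap\exists r.\cn{Row}\sub\cn{Row},\\
{\triangleright}\sqcap\exists r.\cn{Row}\sqcap\exists u.{\triangleleft}\sqcap\cn{Fin}\sub\cn{Acc}.
\end{gather*}
A helix is \emph{well-formed with word $v$} if its letters spell ${\triangleright}\,v\,{\triangleleft}\,\flat^k$, where $v\in\{0,1,\#\}^+$ and $k\ge1$, and its shift is $c=|v|+1$.
Its \emph{input} is the string of input symbols carried by $a_1,\dots,a_{c-1}$.
A helix is \emph{accepting} if it entails $\cn{Acc}$.

\begin{lemma}\label{lem:machine}
A helix of length $N$ is accepting if and only if it is well-formed and the accepting state occurs among the first $N$ symbols of the tableau of its input.
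\end{lemma}

\begin{proof}
Every cell has exactly one letter. If $a_0$ has the letter $\triangleright$, derivations of $\cn{Row}$ and $\cn{Tail}$ cannot pass through it.
Hence $x$ satisfies ${\triangleright}\sqcap\exists r.\cn{Row}\sqcap\exists u.{\triangleleft}$ exactly if the helix is well-formed.
In this case, $S_\gamma(a_i)$ is derived if and only if $\gamma=\gamma_i$, by induction on $i<N$.
Indeed, for $i\le c$ only the first line of inclusions derives such an assertion. For $i>c$ only the second does, and it inspects the earlier cells $a_{i-c-1},a_{i-c},a_{i-c+1}$.
Finally, $\cn{Fin}(x)$ is derived exactly if some $\gamma_i$ with $i<N$ contains the accepting state. \qed
\end{proof}

\subsection{From Supports to Contrastive Explanations}\label{sec:wrapper}

Justifications minimize inclusions as well as assertions.
They could thus escape Lemma~\ref{lem:helix} by omitting some of the inclusions for $\cn{Any}$.
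We prevent this by making every inclusion indispensable.

Let $\cT_0=\{E_k\sub E'_k\mid1\le k\le\ell\}$ be a non-empty $\ELU$ TBox.
Take fresh role names $t,t'$ and fresh concept names $U_k$.
Put $E=E_1\sqcap\dots\sqcap E_\ell$ and $U=U_1\sqcap\dots\sqcap U_\ell$, and let
\[\hT=\{E_k\sub E'_k\sqcap U_k\mid1\le k\le\ell\}\cup\{\top\sub\exists t.E\sqcap\exists t'.E\}.\]
Clearly, $\hT\models\top\sub\exists t.U\sqcap\exists t'.U$.

\begin{lemma}\label{lem:freeze}
Let $\cS$ be an ABox.
\begin{enumerate}
\item[(a)] For a concept $X$ without fresh names, $\hT\cup\cS\models X(x)$ iff $\cT_0\cup\cS\models X(x)$.
\item[(b)] If $\cS$ has no $t$-assertion, $\cT'\subseteq\hT$ and $\cT'\cup\cS\models(\exists t.U)(x)$, then $\cT'=\hT$. The same holds for $t'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) One direction holds since $\hT\models\cT_0$.
For the other, take a model of $\cT_0\cup\cS$ that refutes $X(x)$.
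Add an element $\omega$ that belongs to all concept names and has a loop for every role.
Give every element a $t$-edge and a $t'$-edge to $\omega$, and make all $U_k$ total.
The result is a model of $\hT\cup\cS$ that refutes $X(x)$.

(b) Take as domain $x$, the individuals of $\cS$ and a new element $\omega$. Make all names total, with the following exception.
If $\cT'$ lacks the last inclusion of $\hT$, let $t$ be empty.
If it instead lacks the inclusion for $U_k$, let $\omega$ be the only $t$-successor of each element, and remove $\omega$ from $U_k$.
In both cases we obtain a model of $\cT'\cup\cS$ that refutes $(\exists t.U)(x)$. \qed
\end{proof}

Now suppose that, besides $\cT_0$, we are given pairs of concepts $(X_i,Y_i)$ for $1\le i\le m$, and a concept $G$, the \emph{guard}.
Take fresh concept names $C,D$ and fresh \emph{markers} $W,M,M_1,M_2$ and $Z_{i,j}$, for $0\le i\le m+1$ and $1\le j\le3$.
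Write $Z_i=Z_{i,1}\sqcap Z_{i,2}\sqcap Z_{i,3}$.
The \emph{core TBox} consists of $\hT$, the inclusions $\top\sub W$ and $\top\sub Z_{i,j}$, the inclusion $M\sub D$ and, for $1\le i\le m$,
\[\varphi_i:\ W\sqcap Z_i\sqcap\exists t.U\sqcap X_i\sub C,\qquad\psi_i:\ M\sqcap Z_i\sqcap\exists t'.U\sqcap Y_i\sub D.\]
The \emph{full TBox} additionally contains
\begin{gather*}
\varphi_0:\ Z_0\sub C,\qquad\varphi_{m+1}:\ Z_{m+1}\sub C,\\
\psi_0:\ M_1\sqcap M_2\sqcap Z_0\sub D,\qquad M_1\sqcap G\sub D.
\end{gather*}
Inclusions with right-hand side $C$ or $D$ are called \emph{$C$-rules} and \emph{$D$-rules}.
A \emph{source} of a marker $V$ is one of the axioms $\top\sub V$ and $V(x)$.
Supports are always taken with respect to $\cT_0$.

\begin{lemma}\label{lem:shape}
Let $\cJ_P\ne\{C(x)\}$ be a justification for $C(x)$ and $\cJ_Q$ one for $D(x)$, each in the full TBox together with some ABox.
\begin{enumerate}
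\item[(a)] $\cJ_P$ contains a $C$-rule, no $D$-rule, and no assertion on $C$, $D$ or $t'$. Unless $\cJ_Q=\{D(x)\}$, the set $\cJ_Q$ contains a $D$-rule, no $C$-rule, and no assertion on $C$, $D$ or $t$.
\item[(b)] Each of the two contains a source of a marker exactly if this marker occurs in one of its rules.
\item[(c)] Let $1\le i\le m$. If $\varphi_i$ is the only rule in $\cJ_P$ and $\cJ_P$ has no $t$-assertion, then the non-marker assertions of $\cJ_P$ form a support of $X_i$. The same holds for $\psi_i$, $\cJ_Q$, $t'$ and $Y_i$.
\item[(d)] If $\cS$ is a support of $X_i$ and $\cS'$ is a support of $Y_i$, then the following sets are justifications for $C(x)$ and $D(x)$, respectively:
\begin{gather*}
\hT\cup\cS\cup\{\varphi_i,\top\sub W\}\cup\{\top\sub Z_{i,j}\mid1\le j\le3\},\\
\hT\cup\cS'\cup\{\psi_i,M(x)\}\cup\{\top\sub Z_{i,j}\mid1\le j\le3\}.
\end{gather*}
\end{enumerate}
\end{lemma}

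\begin{proof}
We argue for $C$; the case of $D$ is symmetric.
The name $C$ occurs on no left-hand side.
So a set $\cJ$ of these axioms without $C(x)$ entails $C(x)$ exactly if
\begin{quote}
$(*)$ in every model of the axioms of $\cJ$ that do not mention $C$, the individual $x$ satisfies the left-hand side of some $C$-rule in $\cJ$.
\end{quote}
Indeed, if $(*)$ fails, we may interpret $C$ as everything except $x$.
Item (a) follows from $(*)$ and the irrelevance of $D$ and $t'$ to $C$.

(b) A marker that occurs in no rule of $\cJ_P$ is irrelevant.
Conversely, suppose that a marker $V$ of a rule $\varphi\in\cJ_P$ has no source in $\cJ_P$.
By minimality, some model of $\cJ_P\setminus\{\varphi\}$ refutes $C(x)$.
Remove $x$ from $V$ and interpret $C$ as everything except $x$.
This gives a model of $\cJ_P$ that refutes $C(x)$, a contradiction.

(c) Let $\cS$ be the set of non-marker assertions in $\cJ_P$.
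By $(*)$ and irrelevance, $(\cJ_P\cap\hT)\cup\cS\models(\exists t.U\sqcap X_i)(x)$.
By Lemma~\ref{lem:freeze}, $\hT\subseteq\cJ_P$ and $\cS$ entails $X_i$.
If a proper subset of $\cS$ entailed $X_i$, it could replace $\cS$ in $\cJ_P$, contradicting minimality.

(d) The displayed set entails $C(x)$, and $\cS$ uses no fresh name.
By (a) and (b), a justification inside the set keeps $\varphi_i$ and the four sources.
By the proof of (c), it also keeps $\hT$ and $\cS$. \qed
\end{proof}

Consider a CQ $(C(x),D(x))$ over the core or the full TBox and an ABox $\cA$ with $C(x)\notin\cA$.
Renaming never turns a $C$-rule into a $D$-rule or conversely, because every $D$-rule mentions $M$ or $M_1$ and no $C$-rule does.
By Lemma~\ref{lem:shape}(a), all of $\cJ_P\sd\cJ_Q$ is therefore unmatched.
By~\eqref{eq:chain}, size and divergence both equal $|\cJ_P\sd\cJ_Q|$, which we call the \emph{cost}.
Since $M\sub D$ is in the TBox, $M(x)\notin\cA$ and $\{M(x)\}$ is a hypothesis.
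Lemma~\ref{lem:shape}(d) thus gives:
\begin{equation}\label{eq:cost}
\text{supports $\cS,\cS'\subseteq\cA$ of $X_i$ and $Y_i$ yield a CE of cost $4+|\cS\sd\cS'|$.}
\end{equation}

\begin{proposition}\label{prop:full}
Let $\cK$ consist of the full TBox and an ABox $\cA$ in which $x$ occurs.
Then $\cK\models C(x)$. Moreover, $\cK\models D(x)$ exactly if $\cA$ contains $D(x)$, or contains $M(x)$, or contains $M_1(x)$ and $M_2(x)$, or contains $M_1(x)$ and entails $G$.

Suppose that $\cK\not\models D(x)$. If $C(x)\in\cA$, the least size of a CE is $2$ and the least divergence is $0$.
Otherwise the least cost is $4$ or $5$, and it is $4$ exactly if
\begin{enumerate}
\item[(i)] $\cA$ contains $M_1(x)$ or $M_2(x)$, or
\item[(ii)] $\cA$ does not entail $G$, or
\item[(iii)] $\cA$ contains a common support of $X_i$ and $Y_i$ for some $1\le i\le m$.
\end{enumerate}
\end{proposition}

\begin{proof}
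The fact follows from $\varphi_{m+1}$. The description of when $D(x)$ is entailed follows from Lemma~\ref{lem:shape}(a),(b) and Lemma~\ref{lem:freeze}(a).
If $C(x)\in\cA$, then $\langle\{C(x)\},\emptyset,\{D(x)\}\rangle$ has size $2$ and divergence $0$.
No CE is smaller, since $\cH\ne\emptyset$ and $\cE_{\rm fact}$ contains $C(x)$ or a $C$-rule.
Now let $C(x)\notin\cA$.

\smallskip\noindent\textbf{Upper bounds:}
The rule $\varphi_{m+1}$ with its three sources, contrasted with $\{D(x)\}$, has cost $5$.
Under (i) or (ii), the set $\{M_1(x),M_2(x)\}\setminus\cA$ is a hypothesis.
Then $\varphi_0$ and $\psi_0$, with the same sources for $Z_0$, give cost $4$.
Under (iii), we use~\eqref{eq:cost}.

\smallskip\noindent\textbf{Lower bound:}
Consider a CE of cost at most $4$, and let $\varphi_i\in\cJ_P$.
If $i=m+1$ or $\psi_i\notin\cJ_Q$, then by Lemma~\ref{lem:shape} the difference $\cJ_P\sd\cJ_Q$ contains $\varphi_i$, three sources for $Z_i$ and an element of $\cH$. This is too much, so $i\le m$ and $\psi_i\in\cJ_Q$.

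If $i=0$, the difference consists exactly of $\varphi_0,\psi_0,M_1(x),M_2(x)$.
If (i) fails, then $\cH=\{M_1(x),M_2(x)\}$.
By minimality, $M_1(x)$ alone does not produce the foil, and (ii) holds.

If $i\ge1$, the difference consists exactly of $\varphi_i$, $\psi_i$, $M(x)$ and a source of $W$.
By Lemma~\ref{lem:shape}(a), rules and assertions on $t$ or $t'$ cannot be shared.
So the two justifications have no further rules and no such assertions.
Their non-marker assertions coincide and lie in $\cA$. By Lemma~\ref{lem:shape}(c), they form a common support. \qed
\end{proof}

\section{Complexity of Contrastive Explanations}\label{sec:complexity}

\subsection{Concept Contrasts}

A language over $\{0,1\}$ is \emph{non-trivial} if neither it nor its complement is empty.
Two problems are \emph{polynomial-time equivalent} if each has a polynomial-time many-one reduction to the other.

\begin{theorem}\label{thm:main}
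For every $\EL$ TBox $\cT$ and concept names $C,D$, the problems $\Size(\cT,C,D)$ and $\Div(\cT,C,D)$ are in $\NP$.
Conversely, for every non-trivial $L\in\NP$ there are an $\EL$ TBox $\cT$ and concept names $C,D$ such that both problems are polynomial-time equivalent to $L$.
Both statements also hold with $\ELU$ and $\Sigma_2^p$ in place of $\EL$ and $\NP$.
\end{theorem}

The idea is to offer both bits at every cell of a helix, so that choosing a justification amounts to guessing a witness.
The harder direction is the reduction back to $L$, which must handle all ABoxes.
An ABox might contain many overlapping helices, or withhold some bits and so constrain the witness. Either could make the problem harder than $L$.
We arrange that such ABoxes have a cheap CE for a reason that is easy to recognize.

\begin{proof}
\textbf{Membership:}
There are polynomially many flat assertions over the signature of the KB, so we can guess $\cJ_P$, $\cH$ and $\cJ_Q$.
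By monotonicity, their minimality is checked by deleting one axiom at a time.
For a fixed TBox, entailment of assertions is in $\PT$ for $\EL$ and in $\coNP$ for $\ELU$. This gives both upper bounds.

\smallskip\noindent\textbf{The machine:}
Let $L\in\NP$.
There are a polynomial $p\ge1$ and a machine that reads a word $v\in\{0,1,\#\}^+$ and a bit string $\bar\beta$ of the same length on two tracks, with the following properties.
\begin{enumerate}
\item[(M1)] It accepts $(v,\bar\beta)$ for some $\bar\beta$ iff $v=w\#^{p(|w|)}$ with $w\in L$.
\item[(M2)] It rejects whenever $\bar\beta=0\cdots0$.
\item[(M3)] It halts on the leftmost square, after a polynomial number of steps that depends only on $|v|$.
\end{enumerate}
Indeed, the padding provides room for a witness and for its verifier.
For (M3), simulate each step by one sweep over the tape and count the sweeps on an extra track.
Consequently, on accepted inputs of length $c-1$, the accepting state first occurs in the tableau at a position $h(c)>c$ that depends only on $c$.
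The number $h(c)$ is polynomially bounded and computable in time polynomial in $c$.

\smallskip\noindent\textbf{The TBox:}
Mark all letters, and let $\cT_0$ contain the helix and machine inclusions.
The first pair is
\[X_1=\cn{Any},\qquad Y_1=\cn{Any}\sqcap\cn{All}\sqcap\cn{Acc}.\]
By Lemma~\ref{lem:helix}, its common supports are exactly the accepting helices.
The guard is $G=\cn{Root}\sqcap\cn{Ok}$, for new concept names $\cn{Root}$ and $\cn{Ok}$, and we add to $\cT_0$
\[\cn{Pin}\sqcap B_0\sqcap B_1\sqcap{\triangleleft}\sub\cn{Ok},\qquad\cn{Pin}\sqcap B_0\sqcap B_1\sqcap\exists r.\cn{Ok}\sub\cn{Ok}.\]

The remaining pairs detect malformed data.
An individual is \emph{reachable} in an ABox if a possibly empty $r$-path leads to it from $x$.
An ABox has a \emph{defect} if some reachable individual $a$ is as in the following table. Here $\sigma\ne\sigma'$ range over the letters and $\beta$ over $\{0,1\}$.
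\begin{center}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}l}
\hline
&The ABox contains&$F$&$F'$\\
\hline
(D1)&$\sigma(a),\ \sigma'(a)$&$\sigma\sqcap\sigma'$&$\cn{Pin}$\\
(D2)&$\cn{Ok}(a)$&$\cn{Ok}$&$\cn{Pin}$\\
(D3)&$r(a,b),\ r(a,b'),\ \cn{Pin}(b),\ B_\beta(b')$&$\exists r.\cn{Pin}\sqcap\exists r.B_\beta$&$\cn{Pin}\sqcap B_\beta$\\
&with $b\ne b'$\\
\hline
\end{tabular}
\end{center}
For each of these finitely many defects, take new concept names $R_1,R_2,R_3,X$, and add to $\cT_0$
\begin{gather*}
F\sub R_1,\qquad F\sub R_2,\qquad F'\sub R_3,\qquad\exists r.R_k\sub R_k\quad(k=1,2,3),\\
\cn{Root}\sqcap R_1\sub X,\qquad R_3\sub X.
\end{gather*}
Add the pair $(X,Y)$ with $Y=\cn{Root}\sqcap R_2$.
Let $\cT$ be the full TBox for $\cT_0$, these pairs and $G$.

\begin{claim}
An ABox $\cA$ with $\cn{Root}(x)\in\cA$ contains a common support of such a pair $(X,Y)$ if and only if it has the corresponding defect.
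\end{claim}

\noindent\emph{Proof of Claim.}
A common support $\cS$ has no assertion on $R_1,R_2,R_3$ or $X$, since each of these names is irrelevant to one side.
As $\cS$ entails $Y$, it contains $\cn{Root}(x)$, and $F$ holds at some individual $a$ reachable in $\cS$.
The concept $F'$ holds at no individual reachable in $\cS$, because $\cn{Root}(x)$ would otherwise be dispensable for $X$.
For (D1), the defect is immediate.
For (D2), $a$ has no pin in $\cS$, so $\cn{Ok}(a)$ is asserted rather than derived.
For (D3), the two successors of $a$ that witness $F$ must be distinct.

Conversely, take an $r$-path from $x$ to $a$ together with the assertions listed in the table.
This set entails $R_2$, and $F'$ holds nowhere in it.
Shrink it to a support of $R_2$ and add $\cn{Root}(x)$. The result is a support of $Y$.
None of its subsets entails $R_3$, so each of them entails $X$ exactly if it entails $Y$. It is therefore a common support. \hfill$\lozenge$

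\smallskip\noindent\textbf{Reduction to $L$:}
Let $(\cA,x,n)$ be an instance of either problem.
Whenever we can determine the answer in polynomial time, we output a fixed word inside or outside $L$.
Entailment of $G$ and the presence of defects can be tested in polynomial time.
By Proposition~\ref{prop:full} and the claim, only the following case remains: $n=4$, the ABox entails $G$ and has no defect, and the answer is positive iff $\cA$ contains an accepting helix.

Call an individual \emph{live} if it has a pin and at least one bit in $\cA$.
In the absence of (D3), each reachable individual has at most one live $r$-successor.
Let $a_0=x$, and let $a_{i+1}$ be the live $r$-successor of $a_i$ as long as there is one.
All cells of a helix in $\cA$ are live.
So they must be $a_0,\dots,a_{N-1}$, where $N\ge1$ is least with $a_N=x$.
In the absence of (D1), their letters are determined as well.
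Hence all well-formed helices in $\cA$ agree up to their bits, and we can test in polynomial time whether there is one.
If there is none, the answer is negative.
Otherwise, let $v$ be their word and $c=|v|+1$ their shift.

Since $\cA$ entails $\cn{Ok}$ and has no defect (D2), there is an $r$-path from $x$ to an individual with letter $\triangleleft$ on which every individual has a pin and \emph{both} bits.
These individuals are live, so the path follows $a_0,a_1,\dots$, and it cannot end before $a_c$.
Thus every bit string $\bar\beta$ of length $|v|$ is carried by $a_1,\dots,a_{c-1}$ in some well-formed helix in $\cA$.
By Lemma~\ref{lem:machine}, (M1) and (M3), $\cA$ contains an accepting helix if and only if
\begin{equation}\label{eq:crit}
N>h(c)\quad\text{and}\quad v=w\#^{p(|w|)}\text{ for some }w\in L.
\end{equation}
If $N>h(c)$ and $v=w\#^{p(|w|)}$ for some $w\in\{0,1\}^*$, we output $w$. Otherwise the answer is negative.

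\smallskip\noindent\textbf{Reduction from $L$:}
Given $w$, take a well-formed helix with word $v=w\#^{p(|w|)}$ and length $h(|v|+1)+1$.
Give every cell both bits, add $\cn{Root}(x)$, and call the result $\cA_w$.
It entails $G$, has no defect, and mentions neither $C$, $D$ nor a marker.
By Proposition~\ref{prop:full}, the claim and~\eqref{eq:crit}, the least cost is $4$ if $w\in L$, and $5$ otherwise.
We output $(\cA_w,x,4)$.

\smallskip\noindent\textbf{The case of $\ELU$:}
For $L\in\Sigma_2^p$, give the machine a third track with a bit string $\bar\beta'$, and read (M1) as ``for some $\bar\beta$, it accepts $(v,\bar\beta,\bar\beta')$ for all $\bar\beta'$''.
Add $\top\sub B'_0\sqcup B'_1$ to $\cT_0$, and put $[(\sigma,\beta,\beta')]=\sigma\sqcap B_\beta\sqcap B'_{\beta'}$.
A helix now entails $\cn{Acc}$ iff the other inclusions derive $\cn{Acc}(x)$ under every assignment of one of $B'_0,B'_1$ to each cell.
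Lemma~\ref{lem:machine} applies to each assignment, so~\eqref{eq:crit} still holds.
The new inclusion is irrelevant to $\cn{Any}$, $\cn{All}$, $G$ and the defect pairs, so the rest of the proof is unchanged. \qed
\end{proof}

\begin{corollary}\label{cor:ladner}
Assume $\PT\ne\NP$.
There are an $\EL$ TBox $\cT$ and concept names $C,D$ such that $\Size(\cT,C,D)$ is neither in $\PT$ nor $\NP$-complete.
Moreover, it is undecidable, given an $\EL$ TBox $\cT$ and $C,D$, whether $\Size(\cT,C,D)\in\PT$.
The same holds for $\Div$.
\end{corollary}

\begin{proof}
If $\PT\ne\NP$, some language in $\NP$ is neither in $\PT$ nor $\NP$-complete~\cite{Ladner}. This gives the first statement.
For the second, given a Turing machine $\mathfrak Z$, let $L_{\mathfrak Z}$ consist of the empty word and of all words $1w$ such that $w\in\mathrm{SAT}$ and $\mathfrak Z$ halts on the empty input within $|w|$ steps.
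This language is $\NP$-complete if $\mathfrak Z$ halts, and it is in $\PT$ otherwise.
A clocked verifier for it, and hence the TBox of Theorem~\ref{thm:main}, can be computed from $\mathfrak Z$. \qed
\end{proof}

\begin{corollary}\label{cor:verify}
For concept contrasts in $\EL$, it is $\NP$-complete whether a given triple is a CE.
For a CE given together with its two justifications, each of the following properties is $\coNP$-complete: being subset-minimal, having least size, and having least divergence.
All lower bounds hold for one fixed TBox.
\end{corollary}

\begin{proof}
For membership, guess the justifications of the triple, or those of a better CE. Entailment in $\EL$ takes polynomial time even if the TBox is part of the input.

For hardness, use the TBox of Theorem~\ref{thm:main} for an $\NP$-complete $L$, and the ABox $\cA_w\cup\{\cn{Acc}(x)\}$.
The added assertion affects none of the conditions in Proposition~\ref{prop:full}.
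So $\cE=\langle\{\varphi_1,\top\sub W\},\{\psi_1\},\{M(x)\}\rangle$ is a CE iff $w\in L$.
Let $\cS\subseteq\cA_w$ be the helix with bit $B_0$ at every cell.
By (M2) it is not accepting, so $\cS\cup\{\cn{Acc}(x)\}$ is a support of $Y_1$.
By Lemma~\ref{lem:shape}(d), adding $\cn{Acc}(x)$ to the middle component of $\cE$ gives a CE $\cE'$ of cost $5$, with explicit justifications.
If $w\in L$, then $\cE$ improves on $\cE'$ in all three senses.
If $w\notin L$, no CE has smaller cost, and $\cE'$ is optimal in all three. \qed
\end{proof}

\subsection{Entity Contrasts}

Theorem~3 and Corollary~1 of~\cite{MSNT} state that an entity contrast in $\EL$ always has a CE of divergence $0$, obtained in polynomial time by renaming $x$ to $y$ in a justification for the fact.
The renamed axioms do entail the foil.
However, the missing ones among them need not be subset-minimal, as hypotheses are required to be~\cite[Definition~2]{MSNT}.

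\begin{example}
Consider the inclusions $F_1\sqcap F_2\sub\cn{Sel}$ and $F_1\sqcap F_3\sub\cn{Sel}$, with the assertions $F_1(x)$, $F_2(x)$ and $F_3(y)$.
For the CQ $(\cn{Sel}(x),\cn{Sel}(y))$, renaming proposes to add $F_1(y)$ and $F_2(y)$.
But the only hypotheses are $\{F_1(y)\}$ and $\{\cn{Sel}(y)\}$, and both lead to divergence $4$. \qed
\end{example}

The same mechanism transfers hardness from concept contrasts.

\begin{theorem}\label{thm:entity}
There are an $\EL$ TBox and a concept name $\cn{Sel}$ for which it is $\NP$-complete to decide, given an ABox and individuals $x,y$, whether $(\cn{Sel}(x),\cn{Sel}(y))$ is a CQ with a CE of size at most $9$.
The same holds for divergence.
\end{theorem}

\begin{proof}
Membership is as in Theorem~\ref{thm:main}.
For hardness, take $\cT$ and $\cA_w$ from its proof for an $\NP$-complete $L$, and rename the distinguished individual of $\cA_w$ to $o$.
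With new names throughout, add the inclusions
\begin{gather*}
\chi_1:\ F_0\sqcap F_1\sqcap F_2\sqcap\exists e.C\sub\cn{Sel},\qquad\chi_2:\ F_0\sqcap F_3\sqcap\exists e.D\sub\cn{Sel},\\
\chi_3:\ F_1\sqcap F_3\sub\cn{Sel},
\end{gather*}
and the assertions $F_0(x)$, $F_1(x)$, $F_2(x)$, $e(x,o)$, $F_0(y)$, $F_3(y)$, $e(y,o)$.
Then $(\cn{Sel}(x),\cn{Sel}(y))$ is a CQ. The justifications for the fact are the sets
\[\cJ_P=\{\chi_1,F_0(x),F_1(x),F_2(x),e(x,o)\}\cup\cJ_C,\]
where $\cJ_C$ justifies $C(o)$ in $(\cT,\cA_w)$. By Lemma~\ref{lem:shape}, $|\cJ_C|\ge4$.

If $\cH$ contains $\cn{Sel}(y)$ or $F_1(y)$, it is a singleton by minimality.
Then $\cJ_Q$ is $\{\cn{Sel}(y)\}$ or $\{\chi_3,F_1(y),F_3(y)\}$, and at least ten axioms are unmatched.
Otherwise, for some individual $o'$ and some justification $\cJ_D$ for $D(o')$,
\[\cJ_Q=\{\chi_2,F_0(y),F_3(y),e(y,o')\}\cup\cJ_D.\]
Here the five axioms $\chi_1,\chi_2,F_1(x),F_2(x),F_3(y)$ are unmatched.

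Suppose that $o'\ne o$. Then the two $e$-assertions are unmatched too.
If $\cJ_D=\{D(o')\}$, so is all of $\cJ_C$.
If not, Lemma~\ref{lem:shape} provides a $C$-rule, a $D$-rule and one of $M(o'),M_1(o')$, all unmatched.
Again there are at least ten.

Suppose that $o'=o$. Then $\cH$ contains $D(o)$, $M(o)$ or $M_1(o)$.
Each of these alone produces $D(o)$ in $(\cT,\cA_w)$, so $\cH$ is a singleton.
Thus $\cJ_C$ and $\cJ_D$ determine a CE for $(C(o),D(o))$ in $(\cT,\cA_w)$, and every such CE arises in this way.
The assertions on $F_0$ and $e$ cancel, while $\cJ_C$ and $\cJ_D$ mention neither $x$ nor $y$.
So size and divergence equal $5+|\cJ_C\sd\cJ_D|$.
Together with~\eqref{eq:chain}, this shows that a value of at most $9$ is attained iff $w\in L$. \qed
\end{proof}

\section{Size of Contrastive Explanations}\label{sec:size}

\subsection{Bounded Contrast}

We say that $(\cT,C,D)$ has \emph{contrast at most $n$} if, for every ABox $\cA$, every CQ $(C(x),D(x))$ in $(\cT,\cA)$ has a CE of size at most $n$.
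It has \emph{bounded contrast} if this holds for some $n$.

\begin{theorem}\label{thm:size}
The following hold for $\EL$ TBoxes $\cT$ and concept names $C,D$, and also with divergence in place of size.
\begin{enumerate}
\item[(a)] Having bounded contrast is $\Sigma_2^0$-complete. Having contrast at most $4$ is $\Pi_1^0$-complete.
\item[(b)] For every computable, non-decreasing and unbounded $f\colon\mathbb N\to\mathbb N$, there is a triple $(\cT,C,D)$ of unbounded contrast such that every CQ $(C(x),D(x))$ in every $(\cT,\cA)$ has a CE of size at most $4+f(|\cA|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The least size and divergence for a given KB are computable, which gives the upper bounds in (a).

Let $\mathfrak Z$ be a Turing machine on unary inputs.
Take a machine with input symbols $0,1,\#$ that accepts $v$ iff $v=1^k\#^j$ with $k\ge1$ and $\mathfrak Z$ halts on $k$ using at most $|v|$ squares.
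Mark only the letter $1$.
An accepting helix $\cS$ with word $1^k\#^j$ then has exactly $k$ bit assertions, and they are irrelevant to $\cn{Acc}$.
Let $\cT_0$ consist of the helix and machine inclusions and, for a new concept name $Y$,
\[\cn{Any}\sub Y,\qquad\cn{All}\sqcap\cn{Acc}\sub Y.\]
Let $\cT$ be the core TBox for the single pair $(\cn{Any},Y)$.

We first observe that, in an accepting helix $\cS$, the only support of $Y$ is $\cS^\circ$.
Indeed, $\cS^\circ$ is a proper subset that entails $\cn{All}\sqcap\cn{Acc}$.
Any proper subset that entails $Y$ fails to entail $\cn{Any}$. It therefore entails $\cn{All}$, and contains $\cS^\circ$ by Lemma~\ref{lem:helix}.

\begin{claim}
Every CQ $(C(x),D(x))$ in $(\cT,\cA)$ has a CE of size at most $4$, or one of size $4+k$ for some $k\ge1$ on which $\mathfrak Z$ halts within $|\cA|$ squares.
Conversely, if $\mathfrak Z$ halts on $k\ge1$, then for some ABox the least cost is $4+k$.
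\end{claim}

\noindent\emph{Proof of Claim.}
If $C(x)\in\cA$, there is a CE of size $2$.
Otherwise, $\cA$ entails $\cn{Any}$ and contains a support $\cS$ of it.
If $\cS$ does not entail $\cn{All}\sqcap\cn{Acc}$, then $\cS$ is also a support of $Y$, and~\eqref{eq:cost} gives cost $4$.
If it does, then $\cS$ is an accepting helix by Lemma~\ref{lem:helix}, say with word $1^k\#^j$.
Then $\mathfrak Z$ halts on $k$ within $k+j\le|\cA|$ squares, and~\eqref{eq:cost} applied to $\cS$ and $\cS^\circ$ gives cost $4+k$.

Conversely, let $\mathfrak Z$ halt on $k$.
By Lemma~\ref{lem:machine}, there is an accepting helix $\cA$ with word $1^k\#^j$ for some $j$.
It yields a CQ with a CE of cost $4+k$, as above.
In any CE, $\cJ_P$ contains $\cA$ by Lemma~\ref{lem:shape}(c), and $\cH$ is $\{D(x)\}$ or $\{M(x)\}$ by Lemma~\ref{lem:shape}(a),(b).
If $\cJ_Q$ is $\{D(x)\}$ or $\{M(x),M\sub D\}$, the cost is at least $|\cA|\ge4+k$.
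Otherwise $\psi_1$ is the only rule in $\cJ_Q$, and $\cJ_Q\cap\cA=\cA^\circ$ by Lemma~\ref{lem:shape}(c).
The difference then contains $\varphi_1$, $\top\sub W$, $\psi_1$, $M(x)$ and the $k$ bit assertions. \hfill$\lozenge$

\smallskip
By the claim, the contrast is bounded iff $\mathfrak Z$ halts on finitely many inputs, and it is at most $4$ iff $\mathfrak Z$ halts on no $k\ge1$.
These properties are $\Sigma_2^0$-complete and $\Pi^0_1$-complete, respectively~\cite{Soare}. This proves (a).

For (b), let $\mathfrak Z$, on input $k$, compute the least $n$ with $f(n)\ge k$, visit $n$ squares, and halt.
The contrast is unbounded because $\mathfrak Z$ always halts.
If it halts on $k$ within $|\cA|$ squares, then $k\le f(n)\le f(|\cA|)$. \qed
\end{proof}

For a fixed threshold, our lower bounds need data of unbounded treewidth.
The treewidth of an ABox is that of the graph formed by its role assertions.

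\begin{proposition}\label{prop:tw}
Fix an $\EL$ TBox $\cT$, concept names $C,D$, and $k,n\in\mathbb N$.
On ABoxes of treewidth at most $k$, the existence of a CE of size at most $n$ for $(C(x),D(x))$ is decidable in linear time.
Given $\cT,C,D,k,n$, it is decidable whether every such CQ over an ABox of treewidth at most $k$ has such a CE.
\end{proposition}

\begin{proof}
Represent an ABox by its incidence structure, whose elements are the individuals and the assertions. Its treewidth is bounded in terms of $k$.
Entailment under each subset of $\cT$ is expressible in monadic Datalog, hence in monadic second-order logic (MSO).
The TBox parts of $\cJ_P$ and $\cJ_Q$ range over finitely many sets, and their parts in $\cA$ are described by set variables.
The hypothesis has at most $n$ assertions, so it is described by a finite choice of names and $2n$ individual variables.
Minimality, renaming and the bound on the size are then expressible as well.
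Thus being a CQ and having a CE of size at most $n$ are effectively MSO-definable.
On structures of bounded treewidth, MSO model checking takes linear time and MSO satisfiability is decidable~\cite{CE}. \qed
\end{proof}

\subsection{Common Supports of Path Queries}

Our constructions use conjunction freely.
We finally show that the underlying undecidability needs only qualified existential restrictions.
For a regular language $L$ over role names, an \emph{$L$-walk} is a walk from $x$ whose roles spell a word of $L$.
The \emph{regular path query} $L$ asks for such a walk.
A set of role assertions is a support of this query iff it has an $L$-walk and each of its $L$-walks uses all its edges.

\begin{theorem}\label{thm:rpq}
It is undecidable whether two regular path queries have a common support.
Hence it is undecidable whether two concept names have a common support under a TBox whose inclusions all have the form $\exists r.A\sub B$, with $B$ a concept name and $A$ a concept name or $\top$.
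\end{theorem}

\begin{proof}
Given a finite set $\Theta$ of tiles and relations $H_1,H_2\subseteq\Theta^2$ for horizontal and vertical neighbors, it is undecidable whether the plane has a doubly periodic tiling~\cite{GK}.
Such a tiling exists iff there are $N\ge1$, tiles $\theta_0,\dots,\theta_{N-1}$ and commuting permutations $\pi_1,\pi_2$ of $\{0,\dots,N-1\}$ such that $(\theta_i,\theta_{\pi_k(i)})\in H_k$ for all $i$ and $k=1,2$.

We use roles $m_\theta$ for $\theta\in\Theta$, and roles $g_1,\bar g_1,g_2,\bar g_2,r,s,\cn{in},\cn{turn},\cn{out}$.
Let $\mu$ be the union of all $m_\theta$.
Let $F$ be the union of the expressions $m_\theta\,g_1m_{\theta'}\bar g_1\mu\,g_2m_{\theta''}\bar g_2\mu$ with $(\theta,\theta')\in H_1$ and $(\theta,\theta'')\in H_2$. Put
\begin{align*}
R&=g_1\mu\bar g_1\mu\ \cup\ g_2\mu\bar g_2\mu\ \cup\ g_1\mu g_2\mu\bar g_1\mu\bar g_2\mu,\\
L_1&=\cn{in}\ (\mu R^*r)^+\ \cn{turn}\ (g_1\bar g_1g_2\bar g_2s)^+\ \cn{out},\\
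L_2&=\cn{in}\ (\mu r)^+\ \cn{turn}\ s^+\ \cn{out}\ \cn{in}\ (Fr)^+\ \cn{turn}.
\end{align*}

\noindent\textbf{From a tiling to a common support:}
Take individuals $0,\dots,N-1$ with the edges $m_{\theta_i}(i,i)$, $g_k(i,\pi_k(i))$ and $\bar g_k(\pi_k(i),i)$.
With further individuals $x,x',x''$, add an $r$-path $0,\dots,N-1,x'$, an $s$-path $N-1,\dots,0,x''$, and the edges $\cn{in}(x,0)$, $\cn{turn}(x',N-1)$ and $\cn{out}(x'',x)$.
There are $L_1$-walks and $L_2$-walks.
All walks labeled by $R$ or by $g_k\bar g_k$ are closed.
So every $L_1$-walk and every $L_2$-walk traverses both paths completely, and at each $i$ uses the loop, the outgoing $g_k$-edges and the incoming $\bar g_k$-edges.
It thus uses all edges.

\smallskip\noindent\textbf{From a common support to a tiling:}
A common support $\cS$ is the edge set of an $L_1$-walk, so it has exactly one $\cn{in}$-edge and one $\cn{turn}$-edge.
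Since it has an $L_2$-walk, a $(\mu r)^+$-walk leads from the first of these edges to the second.
Take a shortest one, with edges $m_{\theta_i}(p_i,q_i)$ and $r(q_i,p_{i+1})$ for $0\le i<N$.
Then none of the three lists $p_0,\dots,p_{N-1}$ and $p_1,\dots,p_N$ and $q_0,\dots,q_{N-1}$ has a repetition.
This walk can serve as the part of an $L_1$-walk between $\cn{in}$ and $\cn{turn}$, so $\cS$ has no other $\mu$- or $r$-edges.
Moreover,
\begin{equation}\label{eq:forward}
\text{no $R$-labeled walk leads from $q_i$ to $q_j$ with $j>i$,}
\end{equation}
because it would give an $L_1$-walk that avoids $r(q_i,p_{i+1})$.

Consider the part $(Fr)^+$ of an $L_2$-walk. It leads from $p_0$ to $p_N$.
Each block $Fr$ goes from some $p_i$ to $q_i$, then by two words of $R$ to some $q_j$, and then to $p_{j+1}$. By~\eqref{eq:forward}, $j\le i$.
The first block has $i=0$ and the last has $j=N-1$.
Hence, for each $i<N$, the first block that ends with $j\ge i$ starts at $p_i$, and both its $R$-words return to $q_i$.
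So for $k=1,2$ there is an index $\pi_k(i)<N$ with
\[g_k(q_i,p_{\pi_k(i)})\in\cS,\qquad\bar g_k(q_{\pi_k(i)},p_i)\in\cS,\qquad(\theta_i,\theta_{\pi_k(i)})\in H_k.\]
If $\pi_k(i)=\pi_k(j)$ with $i<j$, then $g_k\mu\bar g_k\mu$ leads from $q_i$ to $q_j$, contradicting~\eqref{eq:forward}.
Thus $\pi_1$ and $\pi_2$ are permutations.
The last expression in $R$ leads from $q_i$ to $q_{\kappa(i)}$, where $\kappa=\pi_2^{-1}\pi_1^{-1}\pi_2\pi_1$.
By~\eqref{eq:forward}, the permutation $\kappa$ satisfies $\kappa(i)\le i$ for all $i$. It is therefore the identity, and $\pi_1$ and $\pi_2$ commute.

For the second statement, take automata without empty transitions for $L_1$ and $L_2$, with disjoint sets of states and one initial state each.
Translate each transition from $q$ to $q'$ on a role $e$ into $\exists e.A_{q'}\sub A_q$, and also into $\exists e.\top\sub A_q$ if $q'$ is final.
Consider the concept names of the two initial states.
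Every $A_q$ is irrelevant to one of them, so their common supports contain only role assertions. These are exactly the common supports of $L_1$ and $L_2$. \qed
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

Contrastive explanations were proposed on the ground that answering ``why $P$'' and ``why not $Q$'' separately misses something.
Our results measure how much the comparison adds.
Over fixed $\EL$ ontologies and flat data, concept contrasts realize every non-trivial problem in $\NP$ up to polynomial-time equivalence, even where each separate question has an answer of constant size.
No algorithm recognizes the ontologies that guarantee short contrasts and, unless $\PT=\NP$, none recognizes those for which the shortest can be found efficiently.
Guarantees for implementations must therefore rest on sufficient conditions, such as that of Proposition~\ref{prop:tw}.

\smallskip\noindent\textit{Future Work.}
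For entity contrasts we have proved $\NP$-completeness, but no analog of Theorem~\ref{thm:main} or Theorem~\ref{thm:size}.
We have also not treated hypotheses with complex concepts.
Theorem~\ref{thm:rpq} suggests asking whether Theorem~\ref{thm:main} holds for TBoxes without conjunction.
Finally, it would be valuable to find a notion of contrast that retains the cancellation of shared reasons and admits a decidable analysis.

\end{document}
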